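# OPTIMAL NUMBER OF PROJECTIONS FOR NEURAL NETS CONSTRUCTED FROM THE RADON TRANSFORM

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A net with one hidden layer can be built from $K$ blocks of sigmoids, each depending on one projection of the input $\mathbf x\in[-1,1]^n$. We determine how small its $L_q$ error can be made when the target has $r>n/p$ derivatives in $L_p$ and $p\le q$. For $n\ge3$ we find the exact order for all such $p$ and $q$. In particular, $r$ derivatives in $L_2$ give a uniform error of order $K^{-r/(n-1)}$, the same as the best root mean square error. In the plane the exact uniform order is instead $K^{-r}\sqrt{\log K}$, the logarithm being forced by Besicovitch sets. The lower bounds allow arbitrary activations and weights. For one fixed sigmoid, three nodes per block attain the upper bounds.

Carroll and Dickinson [1] gave a constructive counterpart of Cybenko's theorem [2]. They discretized the inverse Radon transform on a fixed grid of $K$ directions and obtained a sum

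$$g(\mathbf x)=\sum_{i=1}^K h_i(\mathbf u_i\cdot\mathbf x).$$

Replacing each $h_i$ by a block of sigmoids, they proved that such nets approximate every $L_2$ function on $Q=[-1,1]^n$ in mean square. In their example the accuracy was limited by the number of projections rather than by the blocks. Here we ask how many projections are needed, in norms up to and including the uniform norm.

Let $n\ge2$, and let $\mathcal R_K$ be the set of all sums $g$ as above, with arbitrary unit vectors $\mathbf u_i$ and arbitrary locally bounded Borel functions $h_i$. For the Sobolev space $W^r_p=W^r_p(\mathbb R^n)$ put

$$E_K=\sup_{\|f\|_{W^r_p}\le1}\ \inf_{g\in\mathcal R_K}\|f-g\|_{L_q(Q)}.$$

Every net with $K$ hidden nodes lies in $\mathcal R_K$. Conversely, Maiorov and Pinkus [3] constructed a sigmoid for which three nodes per block suffice. Thus $E_K$ also gives the best rate, in terms of width, that any activation can achieve.

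For $q\le p$ it is known that $E_K\asymp K^{-r/(n-1)}$. Maiorov [4] proved this for $p=q=2$, and it was extended in [5], [6] and [7]. Konovalov, Leviatan and Maiorov [8] found the order for $q=2$ and all $p$, using radial functions as Oskolkov [9] had in the plane. For standard activations the usual rate with $N$ nodes is $N^{-r/n}$; see [10], [11] and [12].

To our knowledge the order of $E_K$ has remained open for $p<q$, $q\ne2$. In the basic case $p=2$, $q=\infty$, polynomial approximation gives only $K^{-(r-n/2)/(n-1)}$. Mao, Siegel and Xu [13] obtained $K^{-r/n}$ in this case, using ReLU$^k$ nodes, when $r=k+(n+1)/2$.

Our main result, Theorem 5 of the appendix, gives the following exact orders for $r>n/p$.

| Range | $n\ge3$ | $n=2$ |
|---|---|---|
| $2\le p\le q\le\infty$ | $K^{-r/(n-1)}$ | $K^{-r}(\log K)^{1/p-1/q}$ |
| $1\le p\le q\le2$ | $K^{-(r-n/p+n/q)/(n-1)}$ | $K^{-(r-2/p+2/q)}$ |
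| $1\le p<2<q\le\infty$ | $K^{-(r-n/p+n/2)/(n-1)}$ | see below |

In the last entry we obtain the exact power $K^{-(r-2/p+1)}$, but our upper and lower bounds differ by the factor $(\log K)^{1/2-1/q}$.

The construction draws directions at random, favoring those whose filtered projections are large. The variance of the resulting error is itself a back-projection. The smoothing effect of back-projection shows that the high peaks of the error carry little energy. We cut these peaks off and approximate them by a second, smaller net, and then repeat. Theorem 1 describes one step and Theorem 2 the iteration.

The sampling is Maurey's method, as used by Barron [14]. The variance estimate is a dual form of the estimates of Falconer [15] and Oberlin and Stein [16] for $n\ge3$, and of Córdoba [17] for $n=2$. Repeated truncation was used by Lyubarskii and Vershynin [18] to compute Kashin representations.

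For the lower bounds we construct, for any $K$ directions, functions whose projections in those directions vanish exactly. This gives Theorem 3. It also shows that when $2\le p<q$, any directions fixed in advance, including the grid of [1], lose a power of $K$. Theorem 4 gives the planar logarithm. Its target is a randomly signed sum of thin strips in many directions, packed into a small area. This idea comes from Fefferman's work on the ball multiplier [19], and the packing is essentially the one in Keich [20].

As an example, consider uniform approximation of a function of three variables with two derivatives in $L_2$. Polynomials give error $K^{-1/4}$, and [13] gives $K^{-2/3}$. No fixed set of directions can guarantee better than $K^{-3/4}$. The present construction gives $K^{-1}$, which cannot be improved. For two variables and $r=3/2$, the corresponding four orders are $K^{-1/2}$, $K^{-3/4}$, $K^{-1}$ and $K^{-3/2}\sqrt{\log K}$.

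Thus, for targets in $W^r_2$, choosing the projections to suit the target turns mean square accuracy into uniform accuracy of the same order, in every dimension $n\ge2$ except the plane. We do not treat the range $r\le n/p$.

## Bibliography

[1] CARROLL, S. M., DICKINSON, B. W., "Construction of Neural Nets Using the Radon Transform," *Proc. IJCNN*, 1989.

[2] CYBENKO, G., "Approximation by Superpositions of a Sigmoidal Function," *Math. Control Signals Systems* 2, 1989.

[3] MAIOROV, V., PINKUS, A., "Lower Bounds for Approximation by MLP Neural Networks," *Neurocomputing* 25, 1999.

[4] MAIOROV, V., "On Best Approximation by Ridge Functions," *J. Approx. Theory* 99, 1999.

[5] GORDON, Y., MAIOROV, V., MEYER, M., REISNER, S., "On the Best Approximation by Ridge Functions in the Uniform Norm," *Constr. Approx.* 18, 2002.

[6] MAIOROV, V., "Best Approximation by Ridge Functions in $L_p$-Spaces," *Ukrainian Math. J.* 62, 2010.

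[7] GEUCHEN, P., SALANEVICH, P., SCHAVEMAKER, O., VOIGTLAENDER, F., "On Best Approximation by Multivariate Ridge Functions with Applications to Generalized Translation Networks," arXiv:2412.08453.

[8] KONOVALOV, V. N., LEVIATAN, D., MAIOROV, V., "Approximation of Sobolev Classes by Polynomials and Ridge Functions," *J. Approx. Theory* 159, 2009.

[9] OSKOLKOV, K. I., "Ridge Approximation, Chebyshev–Fourier Analysis and Optimal Quadrature Formulas," *Proc. Steklov Inst. Math.* 219, 1997.

[10] MHASKAR, H. N., "Neural Networks for Optimal Approximation of Smooth and Analytic Functions," *Neural Comput.* 8, 1996.

[11] PETRUSHEV, P. P., "Approximation by Ridge Functions and Neural Networks," *SIAM J. Math. Anal.* 30, 1998.

[12] FU, Z., WANG, Y., "Optimal Sobolev Approximation by Deterministic and Random Shallow Sigmoidal Networks," arXiv:2608.19797.

[13] MAO, T., SIEGEL, J. W., XU, J., "Approximation Rates for Shallow ReLU$^k$ Neural Networks on Sobolev Spaces via the Radon Transform," arXiv:2408.10996.

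[14] BARRON, A. R., "Universal Approximation Bounds for Superpositions of a Sigmoidal Function," *IEEE Trans. Inform. Theory* 39, 1993.

[15] FALCONER, K. J., "Continuity Properties of $k$-Plane Integrals and Besicovitch Sets," *Math. Proc. Cambridge Philos. Soc.* 87, 1980.

[16] OBERLIN, D. M., STEIN, E. M., "Mapping Properties of the Radon Transform," *Indiana Univ. Math. J.* 31, 1982.

[17] CÓRDOBA, A., "The Kakeya Maximal Function and the Spherical Summation Multipliers," *Amer. J. Math.* 99, 1977.

[18] LYUBARSKII, Y., VERSHYNIN, R., "Uncertainty Principles and Vector Quantization," *IEEE Trans. Inform. Theory* 56, 2010.

[19] FEFFERMAN, C., "The Multiplier Problem for the Ball," *Ann. of Math.* 94, 1971.

[20] KEICH, U., "On $L^p$ Bounds for Kakeya Maximal Functions and the Minkowski Dimension in $\mathbb R^2$," *Bull. London Math. Soc.* 31, 1999.

[21] LOGAN, B. F., SHEPP, L. A., "Optimal Reconstruction of a Function from Its Projections," *Duke Math. J.* 42, 1975.

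[22] PINKUS, A., "Approximation Theory of the MLP Model in Neural Networks," *Acta Numerica* 8, 1999.

## Appendix

### BACK-PROJECTION FROM $K$ DIRECTIONS

Constants implied by $\lesssim$ depend only on $n,p,q,r$ and, where it occurs, $\varepsilon$. A hat denotes the Fourier transform, and $d\mathbf u$ is the uniform probability measure on $\mathbf S^{n-1}$. A function has *bandwidth* $R$ if its Fourier transform is supported in $|\xi|\le R$. Such a function satisfies Nikolskii's inequality $\|f\|_s\lesssim R^{n/p-n/s}\|f\|_p$ for $s\ge p$.

Fix a real Schwartz function $\Phi$ of bandwidth $2$ with $\hat\Phi=1$ on $|\xi|\le1$, and put $\Phi_R=R^n\Phi(R\,\cdot)$. For noninteger $r$, $W^r_p$ denotes the Slobodeckij space. We use two standard facts, valid for $R\ge1$:

$$\|f-\Phi_R*f\|_p\lesssim R^{-r}\|f\|_{W^r_p},\qquad \|f\|_{W^r_p}\lesssim R^r\max_{|\beta|\le r+1}R^{-|\beta|}\|\partial^\beta f\|_p.\tag{1}$$

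The *back-projection* of a function $H(\alpha,\mathbf u)$ is

$$BH(\mathbf x)=\int H(\mathbf u\cdot\mathbf x,\mathbf u)\,d\mathbf u=\frac1{2\pi}\iint\hat H(t,\mathbf u)e^{it\mathbf u\cdot\mathbf x}\,dt\,d\mathbf u,$$

where the transform is taken in $\alpha$. Split the last integral into the parts $B_{\le T}H$ and $B_{>T}H$, over $|t|\le T$ and $|t|>T$. A direct estimate of the first, and Plancherel's theorem in polar coordinates for the second, give

$$\|B_{\le T}H\|_\infty\lesssim\iint_{|t|\le T}|\hat H|\,dt\,d\mathbf u,\qquad \|B_{>T}H\|_2^2\lesssim\iint_{|t|>T}|\hat H|^2|t|^{1-n}\,dt\,d\mathbf u.\tag{2}$$

For $R\ge2$ and $K\ge1$ define

$$\rho=\max\{1,RK^{-1/(n-1)}\},\qquad \Lambda=\Lambda(R)=\begin{cases}\log_2R&n=2,\\1&n\ge3.\end{cases}$$

All elements of $\mathcal R_K$ constructed below have continuous $h_i$.

**THEOREM 1**

Let $f$ have bandwidth $R$ and $\|f\|_2\le1$. Let $\varepsilon>0$ and $0<\delta<1$. Then $f=g+b+f^\sharp$, where $g\in\mathcal R_K$, the function $f^\sharp$ has bandwidth $2R$, and

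$$\|f^\sharp\|_2\le\delta,\qquad \|b\|_{L_2(Q)}\lesssim\rho^{n/2},\qquad \|b\|_{L_\infty(Q)}\lesssim\delta^{-2}\rho^{n/2+\varepsilon}\Lambda^{1/2}.$$

**PROOF**

Assume $f\ne0$. Fourier inversion in polar coordinates gives the Radon inversion formula $f=Bh$, where $h$ is real and $\hat h(t,\mathbf u)=c_n|t|^{n-1}\hat f(t\mathbf u)$. Put $A(\mathbf u)=\|h(\cdot,\mathbf u)\|_{L_2(\mathbb R)}$. By Plancherel's theorem,

$$\|A\|_1^2\le\|A\|_2^2\lesssim R^{n-1}\le K\rho^{n-1}.$$

Draw $\mathbf u$ with density $A/\|A\|_1$, and set

$$X(\mathbf x)=\|A\|_1\,h(\mathbf u\cdot\mathbf x,\mathbf u)/A(\mathbf u).$$

Then $\mathbb EX=f$, and $|X|\lesssim R^{n/2}$ by Nikolskii's inequality in one variable. Let $g$ be the average of $K$ independent copies of $X$, and let $e=f-g$. At every point,

$$\mathbb Ee^2\le v:=K^{-1}\mathbb EX^2=K^{-1}\|A\|_1BG,\qquad G=h^2/A,$$

with $G=0$ where $A=0$. We have $G\ge0$ and $\int G\,d\alpha=A$, so

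$$\int_{2Q}v\lesssim\rho^{n-1}.\tag{3}$$

Moreover $|\hat G(t,\mathbf u)|\le A(\mathbf u)$, and $\hat G=0$ for $|t|>2R$. Apply (2) with $T=\rho\Lambda/\delta^2\ge1$. The integral of $t^{1-n}$ over $T<t\le2R$ is $O(T^{2-n}\Lambda)$. Hence $v=v_0+v_1$ with

$$|v_0|\le C_1T\rho^{n-1},\qquad \|v_1\|_2^2\lesssim\rho^{2n-2}T^{2-n}\Lambda.$$

On the set $\Omega=\{v>2C_1T\rho^{n-1}\}$ we have $v\le2v_1$ and $v_1>C_1T\rho^{n-1}$. Therefore

$$\int_\Omega v\le\frac{2\|v_1\|_2^2}{C_1T\rho^{n-1}}\lesssim(\rho/T)^{n-1}\Lambda\le\delta^2.\tag{4}$$

Put $\tau=\rho^{n/2}\Lambda^{1/2}/\delta$, so that $v\lesssim\tau^2$ outside $\Omega$. At each point, $e$ is a sum of $K$ independent centered variables $Y_i$ with $\sum\mathbb EY_i^2\le v$. Since $n\ge2$, they satisfy $|Y_i|\lesssim R^{n/2}/K\le\rho^{n/2}\le\tau$. Let $m=\lceil n/(2\varepsilon)\rceil$. Outside $\Omega$, Rosenthal's inequality gives

$$\mathbb Ee^{2m+2}\lesssim\Big(\sum\mathbb EY_i^2\Big)^{m+1}+\sum\mathbb EY_i^{2m+2}\lesssim\tau^{2m}v.$$

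Set

$$\Theta=\tau(\rho^{n/2}/\delta)^{1/m}\le\delta^{-2}\rho^{n/2+\varepsilon}\Lambda^{1/2}.$$

Let $e^\sharp=e$ on $2Q\cap\{|e|>\Theta\}$, and $e^\sharp=0$ elsewhere. By (3) and (4),

$$\mathbb E\|e^\sharp\|_2^2\lesssim\int_\Omega v+(\tau/\Theta)^{2m}\int_{2Q}v\lesssim\delta^2.$$

By this bound, (3) and Markov's inequality, some choice of the directions gives both $\|e^\sharp\|_2\lesssim\delta$ and $\|e\|_{L_2(2Q)}\lesssim\rho^{n/2}$.

The function $e$ is a superposition of exponentials of frequency at most $R$, so $e=\Phi_R*e$. Define

$$f^\sharp=\Phi_R*e^\sharp,\qquad b=\Phi_R*(e-e^\sharp).$$

Then $f^\sharp$ has bandwidth $2R$ and $\|f^\sharp\|_2\lesssim\delta$. On $2Q$, the function $e-e^\sharp$ is bounded by $\Theta$ and has $L_2$ norm $O(\rho^{n/2})$. Its values outside $2Q$ contribute at most $CR^{n/2}\int_{|\mathbf y|\ge1}|\Phi_R|\lesssim1$ to $b$ on $Q$. This proves the bounds on $b$. Replacing $\delta$ by a small fixed multiple of $\delta$ finishes the proof. ∎

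The remainder $f^\sharp$ can be treated in the same way with half as many directions. The resulting losses grow exponentially with the number of steps, while the remainders can be made to decay faster.

**THEOREM 2**

Let $2\le p\le q\le\infty$ and $\varepsilon>0$. If $f\in L_p(\mathbb R^n)$ has bandwidth $R$, there is $g\in\mathcal R_K$ with

$$\|f-g\|_{L_q(Q)}\lesssim\rho^{n/p+\varepsilon}\Lambda^{1/p-1/q}\|f\|_p.$$

**PROOF**

First let $p=2$ and $\|f\|_2=1$. Let $J\ge0$ be the largest integer with $2^{J+1}-1\le K$, and put $f_0=f$. For $j=0,\dots,J$, apply Theorem 1 to a multiple of $f_j$, with bandwidth $2^jR$, with $2^{J-j}$ directions, and with $\delta=2^{-j-1}$. This gives

$$f_j=g_j+b_j+f_{j+1},\qquad \|f_j\|_2\le2^{-j(j+1)/2}.$$

The parameters $\rho$ and $\Lambda$ of step $j$ are at most $4^{j+1}\rho$ and $(j+1)\Lambda$. Thus, for a constant $C$,

$$\|b_j\|_{L_2(Q)}\lesssim C^j2^{-j^2/2}\rho^{n/2},\qquad \|b_j\|_{L_\infty(Q)}\lesssim C^j2^{-j^2/2}\rho^{n/2+\varepsilon}\Lambda^{1/2}.$$

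Since $R\le2^{J+2}\rho$, the last remainder satisfies

$$\|f_{J+1}\|_\infty\lesssim(2^{J+1}R)^{n/2}2^{-J^2/2}\lesssim\rho^{n/2}.$$

The sum $g=\sum g_j$ belongs to $\mathcal R_K$. Summing the bounds and interpolating between $L_2(Q)$ and $L_\infty(Q)$ proves the case $p=2$.

Now let $2<p<\infty$ and $\|f\|_p=1$. With $M=(\rho^{n+2\varepsilon}\Lambda)^{1/p}$, write

$$f=\Phi_R*(f1_{|f|\le M})+\Phi_R*(f1_{|f|>M}).$$

The first term has $L_q$ norm $O(M^{1-p/q})$. The second has bandwidth $2R$ and $L_2$ norm $O(M^{1-p/2})$. Applying the case $p=2$ to the second term leaves a total error

$$\lesssim M^{1-p/q}+\rho^{n/2+\varepsilon}\Lambda^{1/2-1/q}M^{1-p/2}\lesssim\rho^{(n+2\varepsilon)/p}\Lambda^{1/p-1/q}.$$

For $p=\infty$ take $g=0$. ∎

We turn to lower bounds. Let $D\subset Q$ be the unit ball, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(D)$. Given a set $U$ of at most $K$ directions, call $\nu\in L_2(D)$ *invisible from* $U$ if it is orthogonal to $h(\mathbf v\cdot\mathbf x)$ for every $\mathbf v\in U$ and every bounded $h$. If $g\in\mathcal R_K$ has its directions in $U$, Hölder's inequality then gives

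$$\|f-g\|_{L_q(Q)}\ge\langle f,\nu\rangle/\|\nu\|_{L_{q'}(D)},\qquad 1/q+1/q'=1.\tag{5}$$

Let $w(\alpha)=c(1-\alpha^2)^{(n-1)/2}$ be the area of the section of $D$ at height $\alpha$, and let $C_k$ be the orthonormal polynomials for $w$ on $[-1,1]$. The homogeneous polynomials of degree $k$ form a subspace of $L_2(\mathbf S^{n-1})$ of dimension $d_k=\binom{k+n-1}{n-1}$. Denote its reproducing kernel by $Z_k$, so that $Z_k(\mathbf u,\mathbf u)=d_k$. We use the classical identity ([21] for $n=2$, [11] in general)

$$\int_DC_k(\mathbf u\cdot\mathbf x)C_l(\mathbf v\cdot\mathbf x)\,d\mathbf x=\delta_{kl}Z_k(\mathbf u,\mathbf v)/d_k.$$

If $a(\mathbf u)$ is a polynomial of degree at most $k$, its part with the parity of $k$ agrees on the sphere with a homogeneous polynomial of degree $k$. Hence

$$\int_DB(C_ka)(\mathbf x)\,C_l(\mathbf v\cdot\mathbf x)\,d\mathbf x=\delta_{kl}\,\frac{a(\mathbf v)+(-1)^ka(-\mathbf v)}{2d_k}.\tag{6}$$

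Here $C_ka$ stands for $C_k(\alpha)a(\mathbf u)$. Integrating (6) against $a(\mathbf v)$ shows that the functions $B(C_ka)$, $k\ge\deg a$, are orthogonal and have squared norms at most $\|a\|_2^2/d_k$.

Suppose now that $\deg a\le m$, and that $\psi\in L_2(w)$ is orthogonal to all polynomials of degree less than $m$. Expanding $\psi$ in the $C_k$, we obtain

$$\|B(\psi a)\|_{L_2(D)}^2\le\frac{\|\psi\|_{L_2(w)}^2\|a\|_2^2}{d_m},\qquad B(\psi a)\text{ is invisible from }U\text{ if }a=0\text{ on }\pm U.\tag{7}$$

Let $\eta\in(0,1/2]$ be a constant, and let $R\ge2$ be the least power of two with $d_R\ge K/\eta$. Thus $R\asymp K^{1/(n-1)}$. We shall apply (7) with $m=2nR$, using three auxiliary functions.

*A polynomial vanishing on $U$.* Take an orthonormal basis of the homogeneous polynomials of degree $R$ that vanish on $U$. It has at least $d_R-K$ elements. Let $P$ be the sum of their squares divided by $d_R$. Then $P$ is even and has degree $2R$. On the sphere,

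$$0\le P\le1,\qquad P=0\text{ on }\pm U,\qquad \int(1-P)\,d\mathbf u\le\eta.\tag{8}$$

*A kernel localized in angle.* With $\theta$ the angle between $\mathbf u$ and $\mathbf v$, let $F_{\mathbf v}(\mathbf u)$ be the Jackson kernel $(\sin(R\theta/2)/\sin(\theta/2))^{2n}$, normalized to have integral $1$. It is a polynomial of degree less than $nR$, and

$$0\le F_{\mathbf v}\lesssim R^{n-1}(1+R\theta)^{-2n},\qquad \int F_{\mathbf v}\,(1+R\theta)^2\,d\mathbf u\lesssim1.\tag{9}$$

In particular $\deg(PF_{\mathbf v})\le2nR$.

*A localized profile.* For $|t|\le\pi/2$ put

$$\Psi(\tfrac12\sin t)=\cos^5t\,\Big(\frac{\sin Rt}{R\sin t}\Big)^4\cos((2n+6)Rt),$$

and let $\Psi=0$ outside $[-1/2,1/2]$. Then $\Psi\in C^2(\mathbb R)$, $\Psi(0)=1$, and differentiation gives

$$|\Psi^{(i)}(\alpha)|\lesssim R^i(1+R|\alpha|)^{-4},\qquad i=0,1,2.\tag{10}$$

Also $\int\Psi(\alpha)\alpha^l\,d\alpha=0$ for $l<2nR$. For odd $l$ this follows from symmetry. For even $l$, substitute $\alpha=\frac12\sin t$. The integrand becomes $\cos((2n+6)Rt)$ times a $\pi$-periodic trigonometric polynomial of the smaller degree $4R+l+2$.

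**THEOREM 3**

Let $1\le p\le q\le\infty$, and let $s$ be the point of $[p,q]$ nearest to $2$. Then

$$E_K\gtrsim K^{-(r-n/p+n/s)/(n-1)}.$$

If the $K$ directions are fixed before $f$ is given, the worst-case error is also at least $cK^{-(r-1/p+1/q)/(n-1)}$.

**PROOF**

Take $\eta=1/2$. Suppose first that $p\le2$, so that $s=\min(q,2)$. Put $\psi=\Psi/w$ and $\nu=B(\psi P)$. By (7), (8) and (10), $\nu$ is invisible from $U$, $\|\nu\|_\infty\lesssim1$, and $\|\nu\|_{L_2(D)}^2\lesssim R^{-n}$. Since $s'\ge2$, it follows that $\|\nu\|_{L_{s'}(D)}\lesssim R^{-n/s'}$.

We also have $\nu\gtrsim1$ on a ball $|\mathbf x|\le c/R$ that does not depend on $U$. Let $f$ be a standard nonnegative smooth bump of height $1$ in that ball. Then $\langle f,\nu\rangle\gtrsim R^{-n}$, and $\|f\|_{W^r_p}\lesssim R^{r-n/p}$ by (1). By (5), every $g\in\mathcal R_K$ has error at least $cR^{-n/s}$ in $L_s(Q)$, and hence also in $L_q(Q)$. Dividing by the norm of $f$ proves this case.

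Suppose next that $p\ge2$, so that $s=p$. The bound is known here; we include a short proof by radial functions, as in [8] and [9]. Let $M=32nR$ and

$$f(\mathbf x)=\chi(|\mathbf x|)\cos(\pi M|\mathbf x|),$$

where $\chi\in C_c^\infty(0,\infty)$ equals $1$ on $[1/2,1]$. Then $\|f\|_{W^r_p}\lesssim R^r$. By (6), the radial polynomials $BC_k$, $k$ even, are orthogonal with squared norms $1/d_k$. By counting degrees, they form a basis of the radial functions in $L_2(D)$. Write

$$f=f_0+\sum_{k\ge2nR,\ k\text{ even}}c_kBC_k,$$

where $f_0$ is a polynomial in $|\mathbf x|$ of degree less than $2nR$.

On the shells $|M|\mathbf x|-i|\le1/4$, for integers $M/2<i<M$, we have $(-1)^if\ge2^{-1/2}$. Group these shells into disjoint consecutive pairs. Since $f_0$ has fewer than $M/16$ sign changes, it keeps one sign across at least $M/8$ of the pairs. On one shell of each such pair, $|f-f_0|\ge2^{-1/2}$. Hence $\|f-f_0\|_{L_2(D)}\gtrsim1$.

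By (6) and (8), the function $\nu=\sum c_kB(C_kP)$ is invisible from $U$, and

$$\|\nu\|_{L_2(D)}\le\|f-f_0\|_{L_2(D)},\qquad \langle f,\nu\rangle=\sum\frac{c_k^2}{d_k}\int P\,d\mathbf u\ge\tfrac12\|f-f_0\|_{L_2(D)}^2.$$

By (5), the $L_2$ error is bounded below by a constant. So is the $L_q$ error, and this proves the second case.

Finally let $U$ be fixed in advance. Averaging over $\mathbf v$ shows that $\int PF_{\mathbf v}\,d\mathbf u\ge1/2$ for some $\mathbf v$. With $\psi=\Psi/w$ as before, $\nu=B(\psi PF_{\mathbf v})$ is invisible from $U$. By Minkowski's inequality, $\|\nu\|_{L_{q'}(D)}\lesssim R^{-1/q'}$. Also $\nu(0)\gtrsim1$, and (9) and (10) give

$$|\nu(\mathbf x)-\nu(0)|\lesssim R|\mathbf v\cdot\mathbf x|+|\mathbf x|.$$

Thus $\nu\gtrsim1$ on a box with one side of length $c/R$ and the others of length $c$. A smooth bump $f$ of height $1$ adapted to this box has $\langle f,\nu\rangle\gtrsim1/R$ and $\|f\|_{W^r_p}\lesssim R^{r-1/p}$. The last assertion follows from (5). ∎

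In the plane, many such boxes with different directions can be packed into a small area. A choice of $K$ directions then misses most of them, even if it is made with knowledge of the target.

**THEOREM 4**

If $n=2$, $2\le p\le q\le\infty$ and $K\ge2$, then $E_K\gtrsim K^{-r}(\log K)^{1/p-1/q}$.

**PROOF**

We fix $\eta$ at the end of the proof, and until then no constant depends on it. Taking $\eta$ small also makes $R$ large. Write $R=2^L$.

*The lines.* Put $t_i=-1+2i/L$. For $j=(j_1,\dots,j_L)\in\{0,1\}^L$, let $\ell_j$ be the line

$$x_2=\frac14\sum_{i=1}^Lj_i2^{-i}(x_1-t_i).$$

The slopes are distinct multiples of $1/(4R)$ in $[0,1/4)$. Thus $\ell_j=\{\mathbf u_j\cdot\mathbf x=\alpha_j\}$, where $|\alpha_j|\le1/4$ and the $R$ unit vectors $\mathbf u_j$ are $c/R$-separated. We claim that for $\lambda\ge1$,

$$\operatorname{area}\Big\{\mathbf x\in D:\operatorname{dist}\Big(\mathbf x,\bigcup_j\ell_j\Big)\le\lambda/R\Big\}\lesssim\lambda/L.\tag{11}$$

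Indeed, let $x_1\in[t_{k-1},t_k]$. The terms with $i\ge k$ contribute $O(2^{-k}/L)$ to $x_2$, and the sum of the other terms takes at most $2^{k-1}$ values. The vertical section of the set therefore has length $O(1/L+\lambda2^k/R)$. Multiplying by $2/L$ and summing over $k\le L$ gives (11).

*Two norm estimates.* Let

$$\psi_j(\alpha)=\frac{\Psi'(\alpha-\alpha_j)}{R\,w(\alpha)}.$$

This function is supported in $[-3/4,3/4]$ and is orthogonal in $L_2(w)$ to the polynomials of degree less than $4R$. For signs $\epsilon_j=\pm1$ and a bounded function $a(\mathbf u)$, define

$$N_a=\sum_j\epsilon_jB(\psi_j\,aF_{\mathbf u_j}).$$

We claim that for every choice of signs,

$$\|N_a\|_{L_2(D)}\lesssim\|a\|_2,\qquad \|N_a\|_{L_1(D)}\lesssim L^{-1/2}\|a\|_2.\tag{12}$$

By a smooth dyadic partition of unity and (10), write $\Psi=\sum_{l\ge0}\Psi_l$, where $\Psi_l$ is supported in $|\alpha|\le\min(1/2,2^{l+1}/R)$ and

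$$\|\Psi_l\|_2+R^{-1}\|\Psi_l'\|_2\lesssim R^{-1/2}2^{-3l}.$$

Then $\|\Psi_l'\|_{H^{-1/2}}^2\lesssim\|\Psi_l\|_2\|\Psi_l'\|_2\lesssim2^{-6l}$. Since $1/w$ is smooth near $[-3/4,3/4]$, the corresponding pieces $\psi_{j,l}$ of $\psi_j$ have $H^{-1/2}(\mathbb R)$ norm $O(R^{-1}2^{-3l})$.

Let $F_{j,i}$ be the restriction of $F_{\mathbf u_j}$ to $2^i\le1+R\theta<2^{i+1}$. By (9) and the separation of the $\mathbf u_j$, we have $\sum_jF_{j,i}\lesssim R2^{-3i}$ pointwise. Formula (2) with $T=1$ gives

$$\|BH\|_{L_2(D)}^2\lesssim\int\|H(\cdot,\mathbf u)\|_{H^{-1/2}}^2\,d\mathbf u.$$

Hence the piece $\sum_j\epsilon_jB(\psi_{j,l}\,aF_{j,i})$ of $N_a$ has $L_2(D)$ norm $O(2^{-3(i+l)}\|a\|_2)$. Within $D$ it is supported in the set (11) with $\lambda=2^{i+l+2}$. By the Schwarz inequality its $L_1(D)$ norm is $O(2^{-5(i+l)/2}L^{-1/2}\|a\|_2)$. Summing over $i$ and $l$ proves (12).

*The target.* Put $\nu_j=B(\psi_jF_{\mathbf u_j})$, so that $N_1=\sum\epsilon_j\nu_j$. By (9) and (10), on $2Q$,

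$$|\nu_j|+R^{-1}|\nabla\nu_j|\lesssim(1+R\operatorname{dist}(\mathbf x,\ell_j))^{-2}.\tag{13}$$

For $\mathbf x=\alpha\mathbf u_j+y\mathbf u_j^\perp\in D$, and $\mathbf u$ at angle $\theta$ from $\mathbf u_j$, we have $|\mathbf u\cdot\mathbf x-\alpha|\le\theta^2+|y|\theta$. Thus

$$|\nu_j(\mathbf x)-\psi_j(\alpha)|\lesssim R^{-1}+|y|.$$

The function $\Psi$ falls from $1$ to $0$ within distance $1/R$ of the origin. By the mean value theorem and (10), $|\psi_j|\gtrsim1$ on an interval of length $c/R$ near $\alpha_j$. For large $R$ it follows that $\|\nu_j\|_{L_2(D)}^2\gtrsim1/R$.

Choose the signs independently and uniformly. Then $\mathbb E\|N_1\|_{L_2(D)}^2\gtrsim1$. By (12) this norm is always bounded, so it exceeds a positive constant with probability bounded below. From (13) we also get

$$\mathbb E\|N_1\|_{L_2(2Q)}^2+R^{-2}\,\mathbb E\|\nabla N_1\|_{L_2(2Q)}^2\lesssim1,$$

$$\mathbb E\|N_1\|_{L_4(2Q)}^4\le3\sum_{j,k}\int_{2Q}\nu_j^2\nu_k^2\lesssim\sum_{j,k}\frac{R^{-2}}{R^{-1}+\angle(\ell_j,\ell_k)}\lesssim L.$$

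By Markov's inequality we can fix the signs so that

$$\|N_1\|_{L_2(D)}\gtrsim1,\quad \|N_1\|_{L_2(2Q)}\lesssim1,\quad \|\nabla N_1\|_{L_2(2Q)}\lesssim R,\quad \|N_1\|_{L_4(2Q)}^4\lesssim L.$$

For a constant $M\ge1$, let $f_1=N_1$ on $2Q\cap\{|N_1|\le M\sqrt L\}$, and $f_1=0$ elsewhere. Let $f$ be the convolution of $f_1$ with a standard mollifier of radius $1/(MR)$. The $L_4$ bound controls the truncation and the gradient bound controls the mollification, giving

$$\|f-N_1\|_{L_2(D)}\lesssim1/M.$$

Fix $M$ so large that $\langle f,N_1\rangle\gtrsim1$. Since $\|f_1\|_2\lesssim1$ and $\|f_1\|_\infty\lesssim\sqrt L$, formula (1) gives

$$\|f\|_{W^r_p}\lesssim R^r\|f_1\|_p\lesssim R^rL^{1/2-1/p}.\tag{14}$$

*The error.* The target $f$ has been chosen without reference to $U$. Now let $U$ be any set of at most $K$ directions, with $P$ as in (8). By (7), $N_P$ is invisible from $U$. By (8) and (12),

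$$\|N_1-N_P\|_{L_2(D)}=\|N_{1-P}\|_{L_2(D)}\lesssim\sqrt\eta.$$

Fix $\eta$ so small that $\langle f,N_P\rangle\gtrsim1$. Interpolation in (12) gives $\|N_P\|_{L_{q'}(D)}\lesssim L^{1/q-1/2}$. By (5), every $g\in\mathcal R_K$ therefore satisfies

$$\|f-g\|_{L_q(Q)}\gtrsim L^{1/2-1/q}.$$

Divide by (14), and use $R\asymp K$ and $L\asymp\log K$. ∎

Applying Theorem 2 to each frequency band of a Sobolev function now gives the main result.

**THEOREM 5**

Let $n\ge2$, $1\le p\le q\le\infty$, $r>n/p$ and $K\ge2$. Let $s$ be the point of $[p,q]$ nearest to $2$, and put $r_*=r-n/p+n/s$.

(a) If $n\ge3$ or $q\le2$, then $E_K\asymp K^{-r_*/(n-1)}$.

(b) If $n=2$ and $p\ge2$, then $E_K\asymp K^{-r}(\log K)^{1/p-1/q}$.

(c) If $n=2$ and $p<2<q$, then $K^{-r_*}\lesssim E_K\lesssim K^{-r_*}(\log K)^{1/2-1/q}$.

For every continuous sigmoid $\sigma$, the same estimates hold with $\mathcal R_K$ replaced by the nets

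$$\sum_{i=1}^K\sum_{j=1}^{m_i}a_{ij}\,\sigma(b_{ij}\mathbf u_i\cdot\mathbf x+\beta_{ij}),$$

with arbitrary finite block sizes $m_i$. There is an analytic, strictly increasing sigmoid for which they hold for nets with $3K$ hidden nodes in all.

**PROOF**

The lower bounds are Theorems 3 and 4. All the upper bounds are contained in

$$E_K\lesssim K^{-r_*/(n-1)}\Lambda(K)^{1/s-1/q}.\tag{15}$$

To prove (15), let $\|f\|_{W^r_p}\le1$ and $R_j=2^jK^{1/(n-1)}$. Write $f=\sum_{j\ge0}f_j$, where

$$f_0=\Phi_{R_0}*f,\qquad f_j=(\Phi_{R_j}-\Phi_{R_{j-1}})*f\quad(j\ge1).$$

Each $f_j$ has bandwidth $2R_j$. By (1) and Nikolskii's inequality, $\|f_j\|_s\lesssim R_j^{-r_*}$ for $j\ge1$. Since $r_*>n/s$, the series converges uniformly. Also $\|f_0\|_\infty\lesssim1$ by the Sobolev embedding.

By Bernstein's inequality, the Taylor polynomial of $f_0$ of degree $m-1$ has error $O((2\sqrt nR_0)^m/m!)$ on $Q$. For $m=\lceil CR_0\rceil$ with $C$ large, this is $O(2^{-R_0})$. A polynomial of degree at most $m$ is a sum of $d_m$ polynomials of the form $h_i(\mathbf u_i\cdot\mathbf x)$; see [22]. So $O(K)$ directions approximate $f_0$ with error $O(R_0^{-r_*})$.

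If $s=q$, discard the remaining $f_j$. Their norms sum to $O(R_0^{-r_*})$.

If $s<q$, then $s\ge2$. Choose $\varepsilon>0$ with

$$\kappa:=(1+\varepsilon)(n/s+\varepsilon)<r_*,$$

and allot $K_j=\lfloor2^{-\varepsilon j}K\rfloor$ directions to $f_j$. When $K_j\ge1$, apply Theorem 2 with $s$ in place of $p$. Its parameters satisfy $\rho\lesssim2^{(1+\varepsilon)j}$ and $\Lambda(2R_j)\lesssim j\Lambda(K)$. We obtain $g_j\in\mathcal R_{K_j}$ with

$$\|f_j-g_j\|_{L_q(Q)}\lesssim j\,2^{(\kappa-r_*)j}R_0^{-r_*}\Lambda(K)^{1/s-1/q}.$$

When $K_j=0$ we have $R_j\le2^{(1+\varepsilon)j}$, and Nikolskii's inequality gives the same bound with $g_j=0$.

These errors are summable, and $\sum K_j\lesssim K$. Thus (15) holds with $E_{CK}$ on the left, for a constant integer $C$. Since $E_K$ is bounded and nonincreasing, (15) follows.

It remains to pass to sigmoids. The functions $h_i$ we have constructed are continuous. By [2], each is a uniform limit on $[-\sqrt n,\sqrt n]$ of finite sums $\sum_ja_j\sigma(b_j\alpha+\beta_j)$, for any continuous sigmoid $\sigma$. By [3], there is an analytic, strictly increasing sigmoid such that every element of $\mathcal R_K$ with continuous $h_i$ is a uniform limit, on the unit ball, of nets with $3K$ hidden nodes. Rescaling the input gives the same statement on $Q$. Both families of nets lie in $\mathcal R_{3K}$, so the lower bounds apply to them as well. ∎
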